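# LOWER BOUNDS FOR DOGLEG TRUST-REGION ALGORITHMS ON SYSTEMS OF EQUALITIES AND INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-model and multimodel algorithms of Dennis, El-Alem, and Williamson are shown to be no faster than steepest descent in the worst case, even on four linear constraints with independent gradients. For either algorithm, any values of its parameters, and arbitrarily large condition numbers $\kappa$, we construct an open set of such systems. From suitable starting points the algorithm never reaches feasibility, and it needs $\Omega(\kappa^2\log(1/\delta))$ accepted steps to reduce the infeasibility by a factor $\delta$. The bound holds however fast the radius is allowed to grow. It is sharp for the single-model algorithm and for a variant of the multimodel algorithm.

The cause is the Cauchy point computation, which removes a needed inequality at every iteration. On the single-model examples, with a suitable initial radius, exact trust-region steps find a solution in $O(\log\kappa)$ iterations. When the radius grows by at most a fixed factor per iteration, a similar lower bound holds in two variables and covers truncated conjugate gradient steps.

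**Key words.** dogleg method, fraction of Cauchy decrease, lower bounds, multimodel algorithm, one-sided least squares, trust-region methods

**AMS subject classifications.** 65K05, 90C30, 90C60

## 1. Introduction

In this paper, we bound from below the number of steps taken by two trust-region algorithms for the system

$$c_i(x)=0,\quad i\in E,\qquad c_i(x)\le 0,\quad i\in I. \tag{1.1}$$

Both are due to Dennis, El-Alem, and Williamson [7], and both minimize

$$\Phi(x)=\frac12\sum_{i\in E}c_i(x)^2+\frac12\sum_{i\in I}\max\{c_i(x),0\}^2. \tag{1.2}$$

The single-model algorithm takes a dogleg step [13] on the Gauss–Newton model of the equalities and the violated or binding inequalities. The multimodel algorithm first discards the inequalities whose linearizations are strictly satisfied at a generalized Cauchy point.

The theory in [7] rests on Cauchy decrease, so it credits these algorithms with no more than steepest descent. One would expect much more when the constraints are linear with independent gradients. Then $\Phi$ is convex, and the single model is its exact Taylor expansion wherever no inequality is binding. Han's method, a line search on the same model, terminates finitely; see Han [11] and Bramley and Winnicka [3]. Methods that linearize all the inequalities converge quadratically near regular solutions of nonlinear systems; see Robinson [15] and Burke and Ferris [4].

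We show that the rate given by Cauchy decrease cannot be improved, even in this setting. Let $\kappa$ be the condition number of the constraint matrix. For each algorithm there are systems of four constraints on which, from suitable starting points, every accepted step leaves a fraction $1-O(\kappa^{-2})$ of one residual in place. The systems have four variables and may be perturbed within an open set. The constants depend on the parameters of the algorithm but not on $\kappa$. The same systems attain the bound $O(\delta^{-2})$ on the number of steps needed to reach $\|\nabla\Phi\|<\delta$, which is the bound for general nonconvex functions [10].

The mechanism is as follows. The first leg of the dogleg makes some inequality of the model strictly satisfied. The second leg multiplies all residuals of the model by one positive number, so that inequality is missing from the next model. The next step runs into it, and the acceptance test keeps that step short. We arrange that another inequality is lost just as the first is recovered.

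The closest lower bounds that we know are those of Cartis, Gould, and Toint [5], [6], who showed that Newton's method with a trust region can take of the order of $\delta^{-2}$ iterations. Their functions are nonconvex and interpolate data along a prescribed sequence of iterates. Toint [18] showed that similar examples for adaptive regularization are not isolated, although their measure may shrink with $\delta$. Our functions are convex, have at most sixteen quadratic pieces, and tolerate perturbations of the normals that do not shrink with $\delta$. Their solutions lie at distance of order $1/\delta$ from the starting point, so there is no conflict with the bounds for convex functions in [9], which involve the size of a level set. The oracle lower bounds of Yudin and Gasnikov [20] for Gauss–Newton methods rely on nonlinearity and growing dimension.

The idea that releasing constraints too early causes zigzagging goes back at least to Wolfe [19]. Goffin [8] proved that the relaxation method for linear inequalities is not polynomial. Ben Gharbia and Gilbert [2] gave cycles for an undamped active-set Newton method. Apkarian, Noll, and Ravanbod [1] showed that Cauchy decrease can fail to give convergence for nonsmooth functions. Here $\Phi$ has a Lipschitz gradient and decreases monotonically, and in our single-model examples the zigzag disappears when the subproblems are solved exactly.

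Section 2 fixes notation. Section 3 recalls the algorithms and derives the upper bounds. Section 4 contains our assumptions and the main estimate. Sections 5 and 6 treat the single-model and multimodel algorithms. Section 7 gives further examples, and section 8 contains concluding remarks.

## 2. Preliminaries

All constraints are affine, $C(x)=Ax-b$, all norms are $\ell_2$-norms, and arithmetic is exact. We write $\kappa$ for the ratio of the largest to the smallest singular value of $A$. For an index set $U$, the vector $c_U$ has components $c_i$, $i\in U$.

At the current point $x$, let

$$g=\nabla\Phi(x),\qquad W=E\cup\{i\in I: c_i(x)\ge0\},\qquad q_U(s)=\tfrac12\|c_U(x+s)\|^2 .$$

The trust-region radius is $\Delta$. The Cauchy step of $q_U$ minimizes $q_U$ along $-\nabla q_U(0)$ subject to $\|s\|\le\Delta$. The unconstrained minimizer of $q_U$ of least norm is denoted by $s^{\rm lf}$.

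## 3. The two algorithms

**3.1. The trial steps.** Each algorithm chooses a set $U$ and a first leg $s^{\rm c}$. If $\|s^{\rm c}\|=\Delta$, or if $s^{\rm c}$ minimizes $q_U$, the trial step is $s^{\rm c}$. Otherwise it is

$$s=s^{\rm c}+\tau(s^{\rm lf}-s^{\rm c}), \tag{3.1}$$

where $\tau$ is the largest number in $[0,1]$ for which $\|s\|\le\Delta$. If the equations $c_U=0$ are consistent, then

$$c_U(x+s)=(1-\tau)\,c_U(x+s^{\rm c}). \tag{3.2}$$

In the *single-model algorithm*, $U=W$ and $s^{\rm c}$ is the Cauchy step of $q_W$.

In the *multimodel algorithm*, one finds a minimizer $\alpha_*$ of

$$\psi(\alpha)=\frac12\sum_{i\in E}c_i(x-\alpha g)^2+\frac12\sum_{i\in W\cap I}\max\{c_i(x-\alpha g),0\}^2$$

on $0\le\alpha\le\Delta/\|g\|$, and sets

$$U=E\cup\{i\in W\cap I:c_i(x-\alpha_*g)\ge0\}.$$

If $U=W$, then $s^{\rm c}=-\alpha_*g$. If $U\neq W$, Step 6 of [7, Algorithm 6.2] turns this leg toward $-\hat g$, where $\hat g=\nabla q_U(0)$. Its length can be read in more than one way, so our lower bound allows all of the following choices. The direction is $-g$ or $-\hat g$. The length is $\alpha_*\|g\|$, the length of the Cauchy step of $q_W$, or the length of the Cauchy step of $q_U$.

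**3.2. Accepting the step and updating the radius.** Let

$$Pred=\Phi(x)-q_U(s),\qquad Ared=\Phi(x)-\Phi(x+s),\qquad \rho=Ared/Pred .$$

Fix $0<\eta_1\le\eta_2<1$ and $0<\alpha_1<1$. We allow every rule with the following properties, where $\Delta_+$ is the next radius.

- (R1) If $\rho<\eta_1$, the step is rejected.
- (R2) If $\rho\ge\eta_2$, the step is accepted and $\Delta_+\ge\Delta$.
- (R3) If $\rho<\eta_2$, then $\Delta_+\ge\alpha_1\|s\|$.

There is no upper bound on $\Delta_+$. For instance, the full Gauss–Newton step may be tried first at every new point.

The rule of [7, section 5.3] has these properties. It sets $\Delta_+=\alpha_1\|s\|$ after a rejection. It also has a parameter $\alpha_3$ such that $\Delta_+\le\alpha_3\Delta$ always and $\Delta_+\ge\alpha_3\|s\|$ when $\rho=1$. The *default radius* $\Delta_0$ of [7] is the length of the unconstrained Cauchy step at $x_0$.

**3.3. The bounds given by Cauchy decrease.** The following lemma records the bounds that we will match. The argument is standard.

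**Lemma 3.1.** *Let $\beta=\|A\|$, $\chi=\alpha_1(1-\eta_2)/5$, and $\Delta_0\ge\|\nabla\Phi(x_0)\|/\beta^2$, as holds for the default radius. The single-model algorithm accepts at most $2\beta^2\Phi(x_0)/(\eta_1\chi\delta^2)$ steps before $\|\nabla\Phi\|<\delta$. If $A$ has independent rows, every accepted step satisfies*

$$\Phi(x_{k+1})\le(1-\eta_1\chi\kappa^{-2})\,\Phi(x_k).$$

*The same holds for the multimodel algorithm if $s^{\rm c}=-\alpha_*g$ always and $\|s\|$ is replaced by $\Delta$ in* (R3).

*Proof.* Since $\psi(\alpha)\le q_W(-\alpha g)$, Powell's estimate [14] gives, in both cases,

$$Pred\ge\tfrac12\|g\|\min\{\Delta,\|g\|/\beta^2\}.$$

Also $Pred-Ared\le\frac12\sum_{i\notin U}\max\{c_i(x+s),0\}^2$. In the first case each of these $c_i$ is negative at $x$, so the right side is at most $\beta^2\|s\|^2/2$. In the second case each is negative at $x$ or at $x+s^{\rm c}$, so it is at most $5\beta^2\Delta^2/2$. In either case $\rho<\eta_2$ implies $\Delta_+\ge\chi\|g\|/\beta^2$.

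Let $\omega_k=\min_{j\le k}\|\nabla\Phi(x_j)\|$. By induction, $\Delta_k\ge\chi\omega_k/\beta^2$. Hence an accepted step reduces $\Phi$ by at least $\eta_1\chi\omega_k^2/(2\beta^2)$. For independent rows, $\omega_k^2\ge2\beta^2\kappa^{-2}\Phi(x_k)$. Both claims follow. □

If there are no inequalities, these bounds are far from sharp. Then $\rho=1$, and with $\alpha_3>1$ the rule of [7] enlarges the radius geometrically until $s^{\rm lf}$ fits.

## 4. The overshoot property

Our systems have one weak inequality and $m$ further constraints:

$$c_0(x)=\varepsilon\,a_0^Tx,\qquad c_i(x)=a_i^Tx,\quad i\in J=\{1,\dots,m\},\qquad E\subset J.$$

Let $G_{ij}=a_i^Ta_j$, and let $\theta>0$ be a small parameter.

**Assumption 1.** $\|a_0\|=1$ and $0<\varepsilon\le\theta^3$. For distinct $i,j\in J$,

$$|G_{ii}-1|\le2\theta,\qquad |G_{ij}|\le2\theta,\qquad |G_{0i}|\le2\theta^2 .$$

Moreover, $G_{0i}\le-\theta^2$ for $i\in J\cap I$.

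The constants in $O(\cdot)$ depend only on $m$ and the parameters of the algorithm. The symbol $o(1)$ denotes a quantity that tends to zero with $\theta$, uniformly in the remaining data. Every result below is asserted for $\theta\le\theta_0$, where $\theta_0>0$ depends only on $m$ and the parameters. Thus $\theta$ may be fixed while $\varepsilon\to0$.

Under Assumption 1 the rows are independent, $\|A\|=1+O(\theta)$, and $\kappa=(1+O(\theta))/\varepsilon$. In particular, the residuals can be prescribed freely, and a right-hand side $b$ can be removed by a translation. We define

$$K=\frac{24}{\eta_1},\qquad t_1=\frac{1-\eta_2}{14m},\qquad \nu=\frac{\alpha_1t_1}{8},\qquad \Gamma=\frac{3K}{\theta^4},\qquad M(x)=\frac{\varepsilon\,c_0(x)}{\theta^2}.$$

The radius will always satisfy

$$\Delta\ge4\nu\theta^{-2}M(x). \tag{4.1}$$

Multiplying $x$ and $\Delta$ by a positive number multiplies $s$ by that number and leaves $\rho$ unchanged. In studying one iteration we may therefore take $M(x)=1$. Then $c_0(x)=\theta^2/\varepsilon$ and $a_0^Tx=\theta^2/\varepsilon^2$.

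The next lemma is used for both algorithms. It says that the second leg violates every inequality left out of the model, and that an accepted step hardly changes $c_0$.

**Lemma 4.1.** *Let Assumption 1 and (4.1) hold, with $M(x)=1$. Let $U=\{0\}\cup V$, where $E\subset V\subset J$ and $H=J\setminus V\ne\emptyset$. Suppose that*

$$\begin{gathered}
c_V(x)=O(1),\qquad \Phi(x)-\tfrac12c_0(x)^2\le\tfrac12K^2+O(\theta),\\
s^{\rm c}=O(1),\qquad a_0^Ts^{\rm c}=O(\theta^2),\\
c_V(x+s^{\rm c})=O(\theta),\qquad c_H(x+s^{\rm c})=O(\sqrt\theta).
\end{gathered} \tag{4.2}$$

*Then the trial step has the form (3.1), $Pred>0$, and the following hold with $x_+=x+s$.*

i. *If $\rho<\eta_2$, then $\alpha_1\|s\|\ge4\nu\theta^{-2}$.*

ii. *If $\rho\ge\eta_1$, then $\tau=O(\theta^2)$ and*

$$1-\Gamma\varepsilon^2\le M(x_+)\le1-2\nu\varepsilon^2\theta^{-4}, \tag{4.3}$$

$$c_j(x_+)\ge\nu M(x_+)\quad(j\in H),\qquad \|c_H(x_+)\|\le KM(x_+). \tag{4.4}$$

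*Proof.* We have $\|s^{\rm c}\|<\Delta$ and

$$c_0(x+s^{\rm c})=(1+O(\varepsilon^2))\,c_0(x)>0. \tag{4.5}$$

Since $\min q_U=0$, the step has the form (3.1).

Let $\Pi$ be the orthogonal projector onto the span of the $a_i$, $i\in V$, and let $v=a_0-\Pi a_0$. The Gram matrix of these $a_i$ is within $O(\theta)$ of the identity. Hence $\Pi x=O(1)$, and $\Pi a_0$ is a combination of them with coefficients $O(\theta^2)$. It follows that

$$\|v\|^2=1+O(\theta^4),\qquad v^Tx=\theta^2\varepsilon^{-2}+O(\theta^2),\qquad a_j^Tv=G_{0j}+O(\theta^3)\quad(j\in H).$$

Now $s^{\rm lf}=-\Pi x-(v^Tx)v/\|v\|^2$. Because $\varepsilon^2/\theta^2\le\theta^4$, this gives $s^{\rm lf}-s^{\rm c}=-\theta^2\varepsilon^{-2}(v+O(\theta^4))$. Setting $t=\tau\theta^4/\varepsilon^2$, we obtain

$$s=s^{\rm c}-t\theta^{-2}\bigl(v+O(\theta^4)\bigr).$$

Either $\tau=1$ and $t\ge\theta^{-2}$, or $\|s\|=\Delta\ge4\nu\theta^{-2}$. In both cases $t\ge3\nu$. Since $-G_{0j}/\theta^2\in[1,2]$ for $j\in H$,

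$$\|s\|=(1+o(1))\,t\theta^{-2},\qquad t/2\le c_j(x_+)\le3t\quad(j\in H). \tag{4.6}$$

By (3.2) and (4.5), $c_V(x_+)=O(\theta)$, $c_0(x_+)\ge0$, and

$$\tfrac12c_0(x)^2-\tfrac12c_0(x_+)^2=t(1-\tau/2)+O(\theta^4).$$

Therefore

$$Pred=\Phi(x)-\tfrac12c_0(x)^2+t(1-\tau/2)+O(\theta^2), \tag{4.7}$$

and so $t/3\le Pred\le\frac12K^2+t+O(\theta)$. With $R=\|c_H(x_+)\|$, we also have

$$\tfrac12R^2-O(\theta^2)\le Pred-Ared\le\tfrac12R^2\le\tfrac92mt^2. \tag{4.8}$$

i. These inequalities give $1-\rho\le14mt$. Thus $\rho<\eta_2$ implies $t>t_1$, and (4.6) gives $\alpha_1\|s\|\ge\alpha_1t_1\theta^{-2}/2=4\nu\theta^{-2}$.

ii. If $\rho\ge\eta_1$, then (4.6)–(4.8) give

$$R^2\le(1-\eta_1)K^2+3t\le(1-\eta_1)K^2+6R .$$

If $R\ge(1-\eta_1/4)K$, then

$$R^2-6R\ge(1-\eta_1/2)K^2-6K=(1-3\eta_1/4)K^2,$$

which is a contradiction. So $R<(1-\eta_1/4)K$ and $3\nu\le t\le2K$. Hence $\tau=t\varepsilon^2\theta^{-4}=O(\theta^2)$, and $M(x_+)=(1-\tau)(1+O(\varepsilon^2))$ satisfies (4.3). Since $\Gamma\varepsilon^2=O(\theta^2)$, the bound on $R$ and (4.6) give (4.4). □

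## 5. Lower bounds for the single-model algorithm

We add the assumption that the normals $a_1,\dots,a_m$ make acute angles with each other.

**Assumption 2.** $m\ge3$, $E=\emptyset$, and $G_{ij}\ge\theta$ for distinct $i,j\in J$.

For example, Assumptions 1 and 2 hold for four unit vectors in $\mathbb R^4$ with $G_{12}=G_{13}=G_{23}=\theta$ and $G_{01}=G_{02}=G_{03}=-\theta^2$. The set of matrices $A$ satisfying them has nonempty interior.

Let $\mathcal S$ be the set of points $x$ with $M(x)>0$ for which $J$ has a partition into nonempty sets $B$ and $Z$ such that

- $c_i(x)\ge\nu M(x)$ for $i\in B$, and $\|c_B(x)\|\le KM(x)$;
- $|c_i(x)|\le\sqrt\theta\,M(x)$ for $i\in Z$;
- $c_Z(x)$ has both a positive and a negative component.

This set is a cone with nonempty interior. The following lemma shows that, at each of its points, the Cauchy step satisfies one inequality of $W\cap J$ and leaves another violated.

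**Lemma 5.1.** *Let Assumptions 1 and 2 and (4.1) hold, with $x\in\mathcal S$ and $M(x)=1$. Then the single-model step satisfies the hypotheses of Lemma 4.1 with $V=W\cap J$. Moreover, $c_V(x+s^{\rm c})$ has both a positive and a negative component, and $\|g\|\ge\nu/2$.*

*Proof.* The set $H=J\setminus V$ is a nonempty subset of $Z$. Write $c_i=c_i(x)$ and $h_i=a_i^Tg$, where $g=\theta^2a_0+\sum_{i\in V}c_ia_i$. Then

$$h_0=O(\theta^2),\qquad h_V=c_V+O(\theta),\qquad h_H=O(\theta).$$

Hence $\|g\|^2=\theta^2h_0+c_V^Th_V=\|c_V\|^2+O(\theta)$, where $\nu\le\|c_V\|=O(1)$. The Cauchy step is therefore interior, and $s^{\rm c}=-\alpha g$ with

$$\alpha=\frac{\|g\|^2}{\varepsilon^2h_0^2+\|h_V\|^2}=1+O(\theta).$$

This proves (4.2) and the bound on $\|g\|$.

Let $r_i=c_i(x+s^{\rm c})=c_i-\alpha h_i$ for $i\in V$. The set $Z\cap V$ is nonempty. For each $j$ in it, write $h_j=G_{jj}c_j+w_j$. Assumption 2 and $B\ne\emptyset$ give

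$$w_j=\theta^2G_{0j}+\sum_{i\in V\setminus\{j\}}G_{ij}c_i\ge\nu\theta-2\theta^4 .$$

Since $c_j\ge0$ and $(1-\alpha G_{jj})c_j=O(\theta^{3/2})$, we obtain

$$h_j\ge\nu\theta/2,\qquad r_j=(1-\alpha G_{jj})c_j-\alpha w_j\le-\nu\theta/2. \tag{5.1}$$

This supplies the negative component. Since $h_B=c_B+O(\theta)$, it also shows that $h_i>0$ for every $i\in V$.

The derivative of $q_W(-\alpha g)$ vanishes at the Cauchy step, so

$$\sum_{i\in V}h_ir_i=-\varepsilon h_0\,c_0(x+s^{\rm c})=O(\theta^4).$$

By (5.1), one term of the sum is at most $-\nu^2\theta^2/4$. Another term must be positive, and for that term $r_i>0$. □

We can now prove the main result for this algorithm. Let $N_k$ be the number of accepted steps among the first $k$ iterations.

**Theorem 5.2.** *Let Assumptions 1 and 2 hold. Start the single-model algorithm at any $x_0\in\mathcal S$, with any radius satisfying (4.1) and any rule satisfying* (R1)–(R3). *Then, for all $k$, $x_k\in\mathcal S$ and*

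$$\begin{aligned}
c_0(x_k)&\ge(1-\Gamma\varepsilon^2)^{N_k}c_0(x_0)>0,\\
\Phi(x_k)&\ge\tfrac12(1-\Gamma\varepsilon^2)^{2N_k}\Phi(x_0),\\
\|\nabla\Phi(x_k)\|&\ge\tfrac12\nu\theta^{-2}\varepsilon\,c_0(x_k).
\end{aligned} \tag{5.2}$$

*Proof.* We show that the conditions $x\in\mathcal S$ and (4.1) persist. Normalize so that $M(x)=1$.

If the step is accepted, then Lemma 4.1(ii), Lemma 5.1, and (3.2) show that $x_+\in\mathcal S$. The new partition is $B=H$, $Z=V$. Whether or not the step is accepted, $M$ does not increase. So (4.1) persists, by (R2) when $\rho\ge\eta_2$ and by (R3) and Lemma 4.1(i) otherwise.

The first inequality in (5.2) follows from (4.3). On $\mathcal S$ we have $\|c_J\|=O(M)=O(\theta c_0)$, so $\frac12c_0^2\le\Phi\le c_0^2$. This gives the second. The third is in Lemma 5.1. □

Thus no iterate is feasible, and $\Phi(x_k)\le\delta\Phi(x_0)$ requires

$$N_k\ge\frac{\log(1/(2\delta))}{4\Gamma\varepsilon^2}.$$

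For fixed $\theta$ and $\delta\le1/4$, this matches Lemma 3.1 up to a constant factor.

These steps nearly solve their subproblems. With $M(x)=1$, no step in the trust region predicts a reduction greater than $\Phi(x)-\frac12c_0(x)^2+\theta^2\Delta$. By (4.6) and (4.7), every accepted step attains a fraction $1-o(1)$ of this amount. Even so, the next theorem shows that exact solutions, which are Levenberg–Marquardt steps [12], behave very differently.

**Theorem 5.3.** *Let Assumptions 1 and 2 hold, let $x_0\in\mathcal S$, and let $\Delta_0=4\nu\theta^{-2}M(x_0)$. Use the radius rule of [7] with $\alpha_3>1$, but take as the trial step the least-norm minimizer of $q_W$ on $\|s\|\le\Delta$. Then a solution of (1.1) is reached in $O(\log\kappa)$ iterations.*

*Proof.* Normalize once, so that $M(x_0)=1$. Consider an iteration with $V=W\cap J$ and

$$0<M(x)\le1,\qquad c_i(x)\le K\quad(i\in V),\qquad 4\nu\theta^{-2}\le\Delta<\|s^{\rm lf}\|. \tag{5.3}$$

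Then $\|s\|=\Delta$ and $\mu s=-\nabla q_W(s)$ for some $\mu>0$. Hence $s=-\ell a_0-\sum_{i\in V}y_ia_i$, where $\mu\ell=\varepsilon c_0(x+s)$ and $\mu y=c_V(x+s)$. With $\mathrm{Id}$ denoting the identity matrix, these equations read

$$(G_{VV}+\mu\,\mathrm{Id})y=c_V(x)-\ell G_{V0},\qquad (\mu+\varepsilon^2)\ell+\varepsilon^2G_{0V}y=\varepsilon c_0(x).$$

The first gives $y=O(1+\theta^2|\ell|)$. Thus $|\ell|=(1+o(1))\Delta$ and $G_{0V}y=o(1)|\ell|$. The second then gives $\ell>0$.

Put $t=\theta^2\ell\ge3\nu$. The right side of the first equation has all its components in $[t,K+2t]$, and its matrix is $(1+\mu)(\mathrm{Id}+O(\theta))$. Therefore $y>0$ and $y=O(t)$. It follows that

$$0<c_0(x+s)=c_0(x)-(1+o(1))\varepsilon\ell,\qquad \mu\le\theta^2/\ell,\qquad 0<c_V(x+s)=O(\theta^4).$$

So no index leaves $W$.

At the first iteration (5.3) holds and $t=(4+o(1))\nu<t_1$. For $j\in J\setminus V$,

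$$c_j(x+s)=O(\sqrt\theta)-\ell G_{0j}+O(\theta t)\in[t/2,3t].$$

Also $Pred\ge t/3$ and $Pred-Ared\le\frac92mt^2$. Hence $\rho\ge\eta_2$, and at $x_1$ the set $W$ contains every index.

From then on $\rho=1$. As long as $\Delta<\|s^{\rm lf}\|$, the conditions (5.3) hold and the radius is multiplied by at least $\alpha_3$. Since $\|s^{\rm lf}\|=O(\theta^2/\varepsilon^2)$, the full step is taken after $O(\log(1/\varepsilon))$ iterations. It makes every residual zero. □

## 6. Lower bounds for the multimodel algorithm

Here two inequalities take turns, and an equality stops the search along the Cauchy direction. We replace Assumption 2 by the following.

**Assumption 2′.** $m=3$, $E=\{3\}$, $G_{12}\ge\theta$, $G_{13}\ge\theta$, and $G_{23}\le-\theta$.

Let $\mathcal M$ be the set of points $x$ with $M(x)>0$ such that, for $(i,j)=(1,2)$ or $(i,j)=(2,1)$,

$$\nu M\le c_i\le KM,\qquad |c_j|\le\theta^{3/2}M,\qquad G_{i3}c_3\ge0,\qquad |c_3|\le3K\theta M .$$

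All functions here are evaluated at $x$. Again the set of admissible matrices and the cone $\mathcal M$ have nonempty interiors. The following lemma shows that the selected model never contains inequality $j$.

**Lemma 6.1.** *Let Assumptions 1 and 2′ and (4.1) hold, with $x\in\mathcal M$ and $M(x)=1$. Then $\|g\|\ge\nu/2$, and the multimodel algorithm selects $U=\{0,i,3\}$. Every first leg allowed in section 3.1 satisfies (4.2) and*

$$c_i(x+s^{\rm c})=O(\theta^2),\qquad c_3(x+s^{\rm c})=-G_{i3}c_i(x)+O(\theta^2). \tag{6.1}$$

*Proof.* Changing the sign of $a_3$ affects neither the algorithm nor (6.1). We may therefore suppose that $G_{i3}\ge\theta$ and $c_3\ge0$. With $p=\max\{c_j,0\}$, we have

$$g=\theta^2a_0+c_ia_i+pa_j+c_3a_3.$$

The numbers $h_l=a_l^Tg$ satisfy

$$\begin{aligned}
h_0&=O(\theta^2),& h_i&=c_i+O(\theta),\\
h_j&=G_{ij}c_i+O(\theta^{3/2}),& h_3&=c_3+G_{i3}c_i+O(\theta^2).
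\end{aligned}$$

In particular, $h_j$ and $h_3$ are $O(\theta)$ and at least $\nu\theta/2$, and $\nu/2\le\|g\|=O(1)$.

Let $\bar\alpha=c_i/h_i=1+O(\theta)$. For $1/2\le\alpha\le\bar\alpha$, the point $x-\alpha g$ is inside the trust region, $c_j$ is negative there, and $c_0$ is positive. On this interval,

$$\psi'(\alpha)=-h_i^2(\bar\alpha-\alpha)-h_3(c_3-\alpha h_3)+O(\theta^4). \tag{6.2}$$

Thus $\psi'(1/2)<0$. Since $c_3-\bar\alpha h_3=-G_{i3}c_i+O(\theta^2)\le-\nu\theta/2$, we also have $\psi'(\bar\alpha)>0$. By convexity, $1/2<\alpha_*<\bar\alpha$, and so $U=\{0,i,3\}$. Moreover, (6.2) gives $\alpha_*=\bar\alpha+O(\theta^2)$.

Now $\hat g=g-pa_j$. For $d=g$ and for $d=\hat g$,

$$a_i^Td=h_i+O(\theta^2),\quad a_3^Td=h_3+O(\theta^2),\quad a_j^Td=O(\theta),\quad a_0^Td=O(\theta^2).$$

Hence $\|d\|^2=c_ih_i+O(\theta^2)$, and the second derivatives of $q_W$ and $q_U$ along $d$ are $h_i^2+O(\theta^2)$. Each of the three allowed lengths is therefore $(\bar\alpha+O(\theta^2))\|d\|$. In every case,

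$$s^{\rm c}=-(\bar\alpha+O(\theta^2))\,d .$$

This gives (6.1), $c_j(x+s^{\rm c})=O(\theta)$, and the conditions on $s^{\rm c}$ in (4.2). The first line of (4.2) follows from $x\in\mathcal M$. □

**Theorem 6.2.** *Let Assumptions 1 and 2′ hold. Start the multimodel algorithm at any $x_0\in\mathcal M$, with any radius satisfying (4.1) and any rule satisfying* (R1)–(R3). *Then $x_k\in\mathcal M$ and (5.2) holds for all $k$.*

*Proof.* Suppose that a step is accepted at $x\in\mathcal M$, where $M(x)=1$. Apply Lemma 4.1 with $V=\{i,3\}$ and $H=\{j\}$. By (4.4), $\nu M(x_+)\le c_j(x_+)\le KM(x_+)$. By (3.2) and (6.1),

$$c_i(x_+)=O(\theta^2),\qquad |c_3(x_+)|\le2K\theta+O(\theta^2).$$

The sign of $c_3(x_+)$ is that of $-G_{i3}$, which is that of $G_{j3}$. Since $M(x_+)=1+O(\theta^2)$, we have $x_+\in\mathcal M$ with $i$ and $j$ exchanged. The persistence of (4.1) and the bounds (5.2) follow as in Theorem 5.2. □

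In the experiments of [7] the multimodel algorithm was somewhat the faster. No such comparison holds in general. Take $x_0\in\mathcal M$ with $c_j(x_0)\ge0$, and take $\Delta_0\ge\|x_0\|$, which implies (4.1). Then $W$ contains every index, and the single-model algorithm solves the system in one step. From the same data, the multimodel algorithm never solves it.

## 7. Further examples

**7.1. The default radius and the gradient test.** On $\mathcal S$ and $\mathcal M$, the default radius is too small to satisfy (4.1). We overcome this by starting one step earlier.

**Corollary 7.1.** *Consider the single-model algorithm under Assumptions 1 and 2, or the multimodel algorithm under Assumptions 1 and 2′ with $G_{03}=0$. Use the radius rule and default radius of [7]. There is an $x_0$ with $\Phi(x_0)=1/2$ such that Theorem 5.2 or Theorem 6.2, respectively, applies from $x_2$ onward. At least $1/(2\Gamma\varepsilon^2)$ steps are accepted before $\|\nabla\Phi(x_k)\|<\varepsilon$.*

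*Proof.* Choose $\bar x$ in $\mathcal S$ or $\mathcal M$ with $M(\bar x)=1$ and $c_E(\bar x)=0$. Let

$$D=\theta^2/\varepsilon^2,\qquad \lambda=\alpha_1D/(1-\alpha_1),\qquad x_0=\bar x+\lambda a_0 .$$

At $x_0$ the equality, if present, holds. The inequalities in $J$ are strictly satisfied, because $\lambda\theta^2>K$. The Cauchy, generalized Cauchy, and Gauss–Newton steps all equal $-(D+\lambda)a_0$, and $\Delta_0=D+\lambda$.

At the first trial point, $c_1\ge\theta^2D-1$. This exceeds $c_0(x_0)=\varepsilon D/(1-\alpha_1)$, so the step is rejected and $\Delta_1=\alpha_1(D+\lambda)=\lambda$. The second trial point is $\bar x$. For this step $Pred\ge\alpha_1\theta^4/\varepsilon^2\ge\alpha_1\theta^{-2}$, while $Pred-Ared=O(1)$. Hence $x_2=\bar x$ and $\Delta_2\ge\lambda$, which implies (4.1).

Finally, rescale so that $c_0(x_0)=1$. Then $\|\nabla\Phi(x_0)\|=\varepsilon$ and $c_0(x_2)=1-\alpha_1$. By (5.2), $c_0\ge(1-\alpha_1)/2$ as long as at most $1/(2\Gamma\varepsilon^2)$ further steps have been accepted. For small $\theta$, the last inequality of (5.2) gives $\|\nabla\Phi\|\ge\varepsilon$ at all these points. □

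Since $\|A\|\le2$, this matches the first bound of Lemma 3.1 with $\delta=\varepsilon$.

**7.2. Rows of equal length.** Scaling the rows to unit length does not remove the lower bound. Take $G_{ii}=1$, add a variable $z$, and replace $c_0\le0$ by the two inequalities

$$c_0(x)/\sqrt2\;\pm\;z\sqrt{1-\varepsilon^2/2}\le0 .$$

All rows now have unit length, they remain independent, and $\kappa$ is still of order $1/\varepsilon$. On the hyperplane $z=0$, the function $\Phi$ and the models are unchanged, and the gradients and least-norm steps lie in that hyperplane. A run started there reproduces the original run.

**7.3. Random systems.** The configuration of section 5 occurs in most large systems that have one lightly weighted row.

**Corollary 7.2.** *Let $A$ be a $p\times n$ matrix with independent $N(0,1/n)$ entries, where $p\le n$ and $p/\sqrt n\to\infty$. Multiply its first row by a weight $0<w\le n^{-3/2}/2$. With probability tending to one, the following holds for every $b$. There is a nonempty open set of pairs $(x_0,\Delta_0)$ from which the single-model algorithm for $Ax\le b$ never reaches feasibility, and every accepted step multiplies the first residual by at least $1-O(n^2w^2)$.*

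*Proof.* Let $\theta=n^{-1/2}$, and write the weighted row as $\varepsilon a_0^T$ with $\|a_0\|=1$. With probability tending to one, $\varepsilon\le2w\le\theta^3$.

Given $a_0$, each other row independently satisfies $-2\theta^2\le G_{0i}\le-\theta^2$ with probability of order $\theta$. The number of such rows tends to infinity in probability. Their components orthogonal to $a_0$ remain independent Gaussian vectors. Divide them into disjoint triples. By the central limit theorem, each triple meets the remaining conditions of Assumptions 1 and 2 with probability bounded away from zero. So, with probability tending to one, some triple does.

Almost surely all the rows are independent. We may then prescribe the residuals at $x_0$, placing these four in the interior of the region defining $\mathcal S$. Choose $\Delta_0$ so that (4.1) is strict. In the run on these four rows, each trial step has length $O(M\theta^2/\varepsilon^2)$, and (4.3) makes $M$ decrease geometrically over accepted steps. All trial points therefore stay within a distance of $x_0$ that does not depend on the other residuals. If those residuals are sufficiently negative, they never affect the run, and Theorem 5.2 applies with $m=3$. □

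**7.4. An example in the plane.** For large problems, [7] suggests the truncated conjugate gradient method of Steihaug [16] and Toint [17]. In two variables, without preconditioning, its path is the dogleg path. Its step therefore lies on the segment from the Cauchy step to the dogleg step, whatever the inner stopping tolerance.

Let $a_0,a_1\in\mathbb R^2$ be unit vectors with $a_0^Ta_1=-\theta^2$, and let $0<\varepsilon\le\theta^3$. Define $M$ and $\nu$ as before, with $m=2$. Consider

$$c_0(x)=\varepsilon a_0^Tx\le0,\qquad c_1(x)=a_1^Tx\le0,\qquad c_2(x)=c_1(x)-\tfrac12M(x)\le0. \tag{7.1}$$

This system is strictly feasible, and $\kappa$ is of order $1/\varepsilon$.

**Theorem 7.3.** *Apply the single-model algorithm to (7.1), allowing any trial step on the segment from the Cauchy step to the dogleg step. Assume* (R1)–(R3) *and $\Delta_+\le\alpha_3\Delta$ for a fixed $\alpha_3$. Suppose that $-\theta M(x_0)\le c_1(x_0)<0$ and that (4.1) holds initially, as it does for the default radius. Then $c_0(x_k)>0$ for all $k$, and every accepted step multiplies $c_0$ by at least $1-O(\varepsilon^2\theta^{-4})$.*

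*Proof.* We show that the initial conditions recur after two or three accepted steps. Normalize so that $M=1$ at the start of such a cycle.

There $W=\{0\}$, so $s=-t\theta^{-2}a_0$ with $t=\min\{\theta^2\Delta,\theta^4/\varepsilon^2\}\ge4\nu$. Direct calculation gives

$$t/2\le Pred\le t,\qquad t-\theta\le c_1(x+s)\le t,\qquad \tfrac12(t-\theta)^2\le Pred-Ared\le t^2 .$$

If $\rho<\eta_2$, then $t>(1-\eta_2)/2\ge t_1$. Thus the radius remains at least $4\nu\theta^{-2}$ in all cases. If the step is accepted, then $t\le3$, and so $\Delta\le3\theta^{-2}$. At the new point,

$$3\nu\le c_1\le3,\qquad M=1-t\varepsilon^2\theta^{-4}.$$

The next two radii are $O(\theta^{-2})$, by the bound on their growth. Consider, then, a point with $M=1+O(\theta^2)$ and $\nu\le c_1\le3$, and a radius with $4\nu\theta^{-2}\le\Delta=O(\theta^{-2})$. There are two cases.

*Case 1: $c_2\ge0$.* The normal of $c_2$ is $a_1+O(\theta^4)$. Hence $g=(c_1+c_2)a_1+O(\theta^2)$, $s^{\rm c}=-(\frac12+O(\theta^2))g$, and $c_1(x+s^{\rm c})=\frac14+O(\theta^2)$.

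*Case 2: $c_2<0$.* Here $g=\theta^2Ma_0+c_1a_1$ and $s^{\rm c}=-(1+O(\theta^2))g$. We have $h_0=a_0^Tg=\theta^2(M-c_1)>0$ and $h_1=a_1^Tg\ge\nu/2$. Stationarity at the Cauchy step gives

$$h_1\,c_1(x+s^{\rm c})=-\varepsilon h_0\,c_0(x+s^{\rm c}).$$

So $c_1(x+s^{\rm c})$ is negative and $O(\theta^4)$.

In both cases $a_0^Ts^{\rm c}=O(\theta^2)$, so the first leg changes $M$ by $O(\varepsilon^2)$. Also $s^{\rm lf}=-x$, so $x+s=(1-\tau)(x+s^{\rm c})$ for some $\tau\ge0$. Since $\|x+s^{\rm c}\|\ge\theta^2/(2\varepsilon^2)$ and $\|s-s^{\rm c}\|\le2\Delta$, we get $\tau=O(\varepsilon^2\theta^{-4})$. No inequality outside $W$ is violated at $x+s$. Hence $\rho\ge1$, the step is accepted, and the radius does not decrease.

Thus Case 1 leads to Case 2, and Case 2 leads to a point with $-\theta M\le c_1<0$. At that point,

$$M\le1-4\nu\varepsilon^2\theta^{-4}+O(\varepsilon^2)<1,$$

so (4.1) holds again. Each accepted step has multiplied $M$, and hence $c_0$, by at least $1-O(\varepsilon^2\theta^{-4})$. □

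## 8. Concluding remarks

On linear systems with independent rows, the single-model algorithm needs $\Theta(\kappa^2\log(1/\delta))$ accepted steps in the worst case, and four inequalities suffice to attain this order. The multimodel algorithm obeys the same lower bound. In particular, neither finite termination nor superlinear convergence can be added to the theory of [7] on the strength of linearity, consistency, and independent gradients.

The results have limits. The constant $\Gamma$ is very large for the parameter values of [7], and we have not tried to reduce it. The starting points are specially chosen, including those of Corollary 7.2. For the multimodel algorithm, the matching upper bound is proved only for the variant in Lemma 3.1. Theorem 5.3 concerns our examples and gives no guarantee for exact steps on other systems.

Two questions remain. The first is whether the lower bound for truncated conjugate gradient steps holds without a limit on the growth of the radius. The second is whether the same slow behavior occurs with substantial probability from random starting points.
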